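# Optimal-rank Cholesky preconditioning for kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many columns of an $N\times N$ kernel matrix are needed to precondition kernel ridge regression (KRR). The answer is a spectral quantity $D_\eta$ that can be smaller than the effective dimension by a power of $N$. A condition number of $1+2\eta$ is always attainable with $2D_\eta$ columns, while every spectrum belongs to a matrix for which $D_\eta/5$ columns cannot give $1+\eta/2$. A variant of randomly pivoted Cholesky reaches condition number $3$ with probability $1-\delta$ at rank $O(D_1+\log(1/\delta))$. A second algorithm, which makes two passes over the matrix, attains rank $O(D_\eta)$ for every $\eta$.

## 1 Motivation

Full-data KRR leads to a linear system $(A+\mu I)\beta=y$, where $A\in\mathbb R^{N\times N}$ is positive semidefinite (psd) and $\mu>0$. Díaz, Epperly, Frangella, Tropp, and Webber [1] solve it by preconditioned conjugate gradient (PCG). Their preconditioner is $P=\hat A+\mu I$, where $\hat A$ comes from $r$ steps of randomly pivoted Cholesky (RPCholesky) [2]. Their main theorem gives condition number at most $3/\delta$, with probability $1-\delta$, when
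$$r\ge \operatorname{rank}_\mu(A)\bigl(1+\log(\operatorname{tr}A/\mu)\bigr),\qquad \operatorname{rank}_\mu(A):=\min\Bigl\{q:\sum_{j>q}\lambda_j(A)\le\mu\Bigr\}.$$
They leave the optimal rank open. Later analyses [3, 4] replace the tail rank by the effective dimension, up to a logarithmic factor.

All of these results require the error $\|A-\hat A\|$ to be comparable with $\mu$. We show that preconditioning can succeed with a much larger error, and we find the optimal rank. Theorem 1 improves the guarantee for RPCholesky. Theorem 2 treats an arbitrary rank budget by choosing the pivots for $A^2+\mu A$ in place of $A$. Theorem 3 gives a matching lower bound for every spectrum.

### 1.1 Notation

Matrices are real and arithmetic is exact. For a psd matrix $G$, let $\lambda_j(G)$ be the $j$th largest eigenvalue (zero beyond the dimension), and let $\tau_k(G)=\sum_{j>k}\lambda_j(G)$. We omit the argument when $G=A$. The ridge leverage scores and the effective dimension are
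$$\ell_i(G,\gamma)=[G(G+\gamma I)^{-1}]_{ii},\qquad d(G,\gamma)=\sum_i\ell_i(G,\gamma).$$

The Cholesky residual for a pivot set $S$ is $G/S=G-G(:,S)G(S,S)^\dagger G(S,:)$. Suppose $G=X^*X$, where $X$ has columns $x_i$, and let $Q$ be the orthogonal projector onto $\{x_i:i\in S\}^\perp$. Then
$$G/S=X^*QX,\qquad \|G/S\|=\|QXX^*Q\|,\qquad \ell_i(G,\gamma)=x_i^*(XX^*+\gamma I)^{-1}x_i. \tag{1}$$
In particular, $(G/S)/T=G/(S\cup T)$. Also, $v^*(G/S)v$ is the minimum of $(v+z)^*G(v+z)$ over $z$ supported on $S$. Hence $G\mapsto G/S$ is monotone in the psd order and continuous along decreasing sequences.

Finally, for the column Nyström approximation $\hat A=A-A/S$ and $P=\hat A+\mu I$, we write
$$\kappa(S)=\kappa\bigl(P^{-1/2}(A+\mu I)P^{-1/2}\bigr).$$

## 2 Algorithms and best practices

Section 2.1 defines the quantity that governs the rank. The method of Section 2.2 is appropriate when a bounded condition number is affordable. The method of Section 2.3 is appropriate when memory limits the rank. Both return a pivot set, after which $P^{-1}$ is applied as in [1].

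### 2.1 The preconditioning dimension

**Definition 1** (Preconditioning dimension). For $\eta>0$, let $k$ be the number of eigenvalues of $A$ that exceed $\eta\mu$. Set
$$D_\eta=k+\sum_{j>k}\frac{\lambda_j}{\eta\mu}\cdot\frac{\lambda_j+\mu}{\lambda_k+\mu}.$$

If $k=0$, every pivot set has $\kappa(S)\le1+\eta$. We therefore assume $k\ge1$ throughout.

Since $\lambda_k>\eta\mu\ge\lambda_{k+1}$, a termwise comparison gives
$$D_\eta\le\sum_j\min\Bigl\{1,\frac{\lambda_j(\lambda_j+\mu)}{\eta(1+\eta)\mu^2}\Bigr\}\le\sum_j\min\Bigl\{1,\frac{\lambda_j}{\eta\mu}\Bigr\}. \tag{2}$$
The last sum is at most $2d(A,\eta\mu)$ and at most $\operatorname{rank}_{\eta\mu}(A)+1$. The gain over these quantities comes from the factor $(\lambda_j+\mu)/(\lambda_k+\mu)$. It is small when the spectrum has a gap, and also when $\eta$ is large and the tail consists of many small eigenvalues.

### 2.2 Bounded condition numbers

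#### 2.2.1 Thinned RPCholesky preconditioning

RPCholesky starts from $R=A$. At each step it draws an index $i$ with probability $R_{ii}/\operatorname{tr}R$ and replaces $R$ by $R/\{i\}$. It stops early if $R=0$. Our variant adds one large block of candidate pivots and thins the block by a deterministic sweep.

**Algorithm 1** (Thin). *Input:* a psd matrix $K\in\mathbb R^{m\times m}$. *Output:* an index set $J$, initially empty. For $i=1,\dots,m$:

1. Set $a=K_{ii}$ and $b=K(i+1:m,\,i)$.
2. If $a>0$ and $\|b\|^2\ge a(1-a)$, add $i$ to $J$ and subtract $bb^*/a$ from the trailing block $K(i+1:m,\,i+1:m)$.
3. Otherwise, add $bb^*/(1-a)$ to the trailing block.

Given a psd matrix $G$ and a probability vector $p$, the operation $\operatorname{Sample}(G,p,m)$ draws $i_1,\dots,i_m$ independently from $p$. It returns the $m\times m$ matrix with entries
$$\tilde G_{ab}=\frac{G_{i_ai_b}}{m\sqrt{p_{i_a}p_{i_b}}}.$$

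**Algorithm 2** (Thinned RPCholesky). *Input:* $A$, an even rank $r=2n$, and a failure probability $\delta$.

1. Run $n$ steps of RPCholesky. Call the residual $R$, and stop if $R=0$.
2. Set $p_i=R_{ii}/\operatorname{tr}R$ and $m=\lceil18(n+1)\log(2N/\delta)\rceil$. Form $\tilde R=\operatorname{Sample}(R,p,m)$.
3. Set $J=\operatorname{Thin}(n\tilde R/\operatorname{tr}R)$.
4. Continue the Cholesky factorization with the pivots $i_a$, $a\in J$.

By Lemma 3 below, there are at most $r$ pivots. The algorithm reads at most $(r+1)N+m^2$ entries and performs $O(r^2N+m^3)$ operations. When $r\log^3(2N/\delta)\le N$, these costs are $O(rN)$ and $O(r^2N)$, as for RPCholesky.

#### 2.2.2 Theoretical guarantees

The first result is proved in Section 5.3.

**Theorem 1** (RPCholesky below the effective dimension). *Fix $\delta,\varepsilon\in(0,1)$, a psd matrix $A$, and $\mu>0$. Let $k$ be the number of eigenvalues above $\mu$. Generate $S$ by either*

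*(a) RPCholesky with $r\ge46\,D_1\log(12k/\delta)$, or*

*(b) Algorithm 2 with $r\ge64\,D_1+16\log(2/\delta)$.*

*Then $\kappa(S)\le3$ with probability at least $1-\delta$. On this event, PCG started from zero satisfies*
$$\|\beta^{(t)}-\beta\|_{A+\mu I}\le\varepsilon\|\beta\|_{A+\mu I}\qquad\text{for all }t\ge\log(2/\varepsilon).$$

Part (a) concerns the same algorithm as the main theorem of [1]. Part (b) solves KRR in $O(N^2)$ operations, for fixed $\delta$ and $\varepsilon$, whenever $D_1=O(\sqrt N)$. This condition can hold when both the tail rank and the effective dimension are of order $N$ (Section 4.1).

### 2.3 Limited rank budgets

#### 2.3.1 Squared-kernel preconditioning

Define
$$C=A^2+\mu A.$$
Lemma 1 shows that $\|C/S\|$ controls $\kappa(S)$. We therefore select pivots that approximate $C$ and use them to factor $A$. Only a small submatrix of $C$ is ever formed.

**Algorithm 3** (Squared-kernel pivoting). *Input:* $A$, $\mu$, a rank $6\le r\le N$, and $\delta$. Put $s=\lfloor r/6\rfloor$ and $n=\lceil64s+8\log(10/\delta)\rceil$.

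1. Run Algorithm 2 with rank $2n$ and failure probability $\delta/5$. If the residual vanishes within $6s$ steps, return those pivots. Otherwise, let $R$ be the final residual and $\Pi$ the orthogonal projector onto the range of $A-R$. Set $q_i'=3\Pi_{ii}+24sR_{ii}/\operatorname{tr}R$, with $0/0=0$.
2. Draw a sparse sign embedding $\Phi$ with $O(s\log(N/\delta))$ rows, as specified in Section 5.4. Compute $A\Phi^*$, which represents $H=A\Phi^*\Phi A$. Choose $\hat\gamma$ with $5s/2\le d(H,\hat\gamma)\le3s$.
3. Draw $\Gamma\in\mathbb R^{g\times N}$ with independent $\mathcal N(0,1/g)$ entries, where $g=\lceil32\log(10N/\delta)\rceil$. Set $q_i''=3\|\Gamma(H+\hat\gamma I)^{-1/2}Ae_i\|^2$.
4. Set $p\propto q'+q''$, $L=6n+78s$, and $m=\lceil18(L+1)\log(5N/\delta)\rceil$. Form $\tilde C=\operatorname{Sample}(C,p,m)$.
5. If $\operatorname{rank}\tilde C\le6s$, let $J$ index a column basis of $\tilde C$. Otherwise, choose $\tilde\gamma$ with $3s\le d(\tilde C,\tilde\gamma)\le3s+\frac14$ and set $J=\operatorname{Thin}\bigl(2\tilde C(\tilde C+\tilde\gamma I)^{-1}\bigr)$.
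6. Return $S=\{i_a:a\in J\}$.

Only steps 2 and 3 read the whole matrix. The algorithm needs neither $\eta$ nor any information about the spectrum.

#### 2.3.2 Theoretical guarantees

The next two results are proved in Sections 5.4 and 5.5.

**Theorem 2** (Squared-kernel preconditioning). *Algorithm 3 performs $(N^2+r^2N)\operatorname{polylog}(N/\delta)$ operations. With probability at least $1-\delta$, it returns at most $r$ pivots, and*
$$\kappa(S)\le1+2\eta\qquad\text{for every $\eta$ such that }r\ge12D_\eta+6.$$

**Theorem 3** (Optimal rank). *Fix $\mu,\eta>0$ and a spectrum $\lambda_1\ge\dots\ge\lambda_N\ge0$ with $\lambda_1>\eta\mu$.*

*(a) Every psd matrix with this spectrum has a pivot set with $|S|\le2D_\eta$ and $\kappa(S)\le1+2\eta$.*

*(b) Some psd matrix with this spectrum has $\kappa(S)>1+\eta/2$ for every pivot set with $1\le|S|\le D_\eta/5$.*

Thus no pivoting rule has an eigenvalue-based guarantee that improves on Theorem 2 by more than constant factors in the rank and in $\kappa-1$. The same holds for Theorem 1(b) at fixed $\delta$.

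## 3 Background and comparisons with other preconditioners

**Preconditioned conjugate gradient.** After $t$ iterations from zero, the relative energy-norm error is at most [5, eq. 6.128]
$$2\Bigl(\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}\Bigr)^t\le2e^{-2t/\sqrt\kappa},\qquad\kappa=\kappa(S). \tag{3}$$
It is therefore enough to bound the condition number.

### 3.1 Guarantees based on the approximation error

The usual starting point is the inequality
$$\kappa(S)\le1+\|A/S\|/\mu. \tag{4}$$

**Recent analyses of RPCholesky.** Epperly [3] showed that $O(k\sqrt{\log k})$ steps give a trace error comparable with $\tau_k$, and he proved a high-probability spectral-norm bound. Fang et al. [4] extended the spectral-norm analysis to integral operators, with error $\lambda_{k+1}+u$ after $O((k+\tau_k/u)\log(2k/\delta))$ steps. With $k$ as in Theorem 1 and $u=\mu$, such a bound gives $\kappa(S)\le3$ at rank $O(d(A,\mu)\log(2k/\delta))$. Theorem 1(a) replaces $d(A,\mu)$ by $D_1$. Its proof applies the spectral cutoff argument of [3, 4] to a weighted compression of the residual. Divan and Gilles [6] give further convergence rates under eigenvalue decay.

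**Other Nyström methods.** Ridge leverage score sampling [7] gives $\kappa(S)\le1+\eta$ at rank $O(d\log(d/\delta))$, where $d=d(A,\eta\mu)$. Gaussian Nyström preconditioning [8] has bounded condition number at rank $O(d(A,\mu))$. Barrier and interlacing methods [9–12] select columns for spectral-norm error without logarithmic oversampling. No bound on $\|A/S\|$, however sharp, yields our theorems through (4), as Section 4.1 shows.

**Failure of unthinned sampling.** The logarithm in Theorem 1(a) is necessary. Take $A=\operatorname{diag}(3\mu I_k,(\mu/k)I_{k^2})$, so that $D_1\le2k$. On a diagonal matrix, RPCholesky selects indices in the order in which independent exponential clocks with rates $A_{ii}$ ring.

Consider the time $(\log k)/(6\mu)$. The probability that all $k$ fast clocks have rung is $(1-k^{-1/2})^k\to0$. The number of slow clocks that have rung is binomial, with mean asymptotic to $(k\log k)/6$. Hence, with probability tending to one, the first $\lfloor(k\log k)/7\rfloor$ pivots miss a large entry, and $\kappa(S)=4$.

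### 3.2 Related ideas

**Square roots and gaps.** Garg and Dereziński [13] obtained a square-root improvement over (4) for the *expected* Nyström approximation, and realized it by averaging many approximations. For condition number $O(\eta)$, $\eta\ge1$, their total rank is $\tilde O(\eta\,d(A,\eta^2\mu))$. Since $\eta\,d(A,\eta^2\mu)\ge d(A,\eta\mu)$, this saves construction time but does not lower the rank. Jin et al. [14] use an eigengap to improve the Nyström approximation error.

**Selection tools.** The existence claim in Lemma 3 is of restricted-invertibility type [10]. The two updates in Algorithm 1 are those of the sequential sampler for determinantal point processes [15]. The potential in Lemma 5 is inspired by the barrier method [9]. The score estimates in Algorithm 3 follow ideas from [7, 16], and the block decomposition in their analysis comes from [17].

**Other approaches.** Theorem 3 concerns column Nyström preconditioners with shift $\mu$. It does not restrict general low-rank sketches [17] or multilevel solvers [18, 19], which can be faster when eigenvalues decay slowly.

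## 4 Case studies

Two explicit families show that the improvements can be polynomial in $N$.

### 4.1 Clustered data

Let $N=n^2$, and consider $n$ clusters of $n$ points with
$$A=\tfrac12I_N+\tfrac12\,I_n\otimes\mathbf 1_n\mathbf 1_n^*,\qquad\mu=\tfrac12.$$
There are $n$ eigenvalues equal to $(n+1)/2$, and the others equal $1/2$. Thus
$$\operatorname{rank}_\mu(A)=N-1,\qquad d(A,\mu)\ge N/2,\qquad D_1\le3\sqrt N.$$
The earlier guarantees require rank of order $N$. Theorem 1(b) requires rank $O(\sqrt N)$ for every matrix with this spectrum.

A cluster containing $j<n$ pivots has residual norm $(n+1)/(2j+2)$. So for *every* set of $O(\sqrt N)$ pivots, the right side of (4) is of order at least $\sqrt N$.

### 4.2 Slow polynomial decay

Fix $\alpha\in(1/2,1)$, and let $\lambda_j=(N/j)^\alpha$ and $\mu=N^{\alpha/2}$. This spectrum has no gap, and its trace is of order $N$. Suppose the rank budget is $r=\Theta(\sqrt N)$.

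Because $d(A,\eta\mu)\ge N/(1+\eta\mu)$, effective-dimension bounds give a condition number of order $N^{(1-\alpha)/2}$ at best. RPCholesky does no better on the diagonal matrix with this spectrum. Its residual trace stays above $N/2$, so it misses the largest entry below $N/(4r)$ with probability at least $1/2$.

In contrast, for $\eta\ge1$, inequality (2) gives
$$D_\eta\le\sum_j\min\{1,\lambda_j^2/\mu^2\}+\frac{\operatorname{tr}A}{\eta^2\mu}=O\bigl(\sqrt N+N^{1-\alpha/2}\eta^{-2}\bigr).$$
Theorem 2 yields $\kappa(S)=O(N^{(1-\alpha)/4})$ at rank $O(\sqrt N)$. This is the square root of the previous condition number.

## 5 Theoretical results

We first bound the condition number, then collect the selection lemmas, and finally prove the three theorems.

### 5.1 Condition number bounds

**Lemma 1.** *Let $1\le k\le N$, let $u_j$ be orthonormal eigenvectors of $A$, and put $\Omega=\sum_{j\le k}u_ju_j^*/(\lambda_j+\mu)$. Every pivot set satisfies*
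$$\bigl[1-\lambda_{\max}\bigl(\Omega\,(A/S)\bigr)\bigr]\,\kappa(S)\le1+\frac{\lambda_{k+1}}{\mu}, \tag{5}$$
$$\kappa(S)\le1+\frac{\lambda_{k+1}}{\mu}+\frac{\|C/S\|}{\mu(\lambda_k+\mu)}. \tag{6}$$

*Proof.* If $S$ contains every index, then $\kappa(S)=1$. Otherwise, we may assume $A\succ0$ by replacing $A$ with $A+\epsilon I$ and letting $\epsilon\downarrow0$.

Let $E$ consist of the identity columns outside $S$. For $G\succ0$, block inversion gives $G/S=E(E^*G^{-1}E)^{-1}E^*$. Consequently, for any psd $W$,
$$\lambda_{\max}\bigl(W(G/S)\bigr)=\max_{z\ne0,\ z(S)=0}\frac{z^*Wz}{z^*G^{-1}z}. \tag{7}$$

Put $M=A+\mu I$ and $h=\lambda_{\max}(M^{-1}(A/S))$. The smallest eigenvalue of $M^{-1}P=I-M^{-1}(A/S)$ is $1-h$. The largest is at most $1$, and it equals $1$ when $S$ is nonempty. Using (7) and $A^{-1}-M^{-1}=\mu C^{-1}$, we obtain
$$\kappa(S)\le\bar\kappa:=\frac1{1-h}=1+\max_{z\ne0,\ z(S)=0}\frac{z^*M^{-1}z}{\mu\,z^*C^{-1}z}, \tag{8}$$
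with equality for nonempty $S$.

Comparing eigenvalues shows that $M^{-1}\preceq\lambda_{k+1}C^{-1}+\Omega$. At a maximizer $z$ in (8), it follows that
$$\bar\kappa\le1+\frac{\lambda_{k+1}}\mu+\frac{z^*\Omega z}{\mu\,z^*C^{-1}z}.$$
By (7), the last term is at most $\|\Omega\|\,\|C/S\|/\mu$. Since $\|\Omega\|=1/(\lambda_k+\mu)$, this proves (6).

The maximizer also satisfies $\mu z^*C^{-1}z=z^*A^{-1}z/\bar\kappa$. So the last term is at most $\bar\kappa\,\lambda_{\max}(\Omega(A/S))$. Since $\lambda_{\max}(\Omega(A/S))\le\lambda_{\max}(\Omega A)<1$, rearranging proves (5). ∎

With $k$ as in Definition 1, set $\gamma_\eta=\eta\mu(\lambda_k+\mu)$. Then $D_\eta=k+\tau_k(C)/\gamma_\eta$. Together with (6), this gives
$$d(C,\gamma_\eta)\le D_\eta,\qquad\text{and}\qquad\|C/S\|\le\gamma_\eta\ \Longrightarrow\ \kappa(S)\le1+2\eta. \tag{9}$$

### 5.2 Selection lemmas

Call a diagonal matrix $Y$ *admissible* for $R=X^*X$ if $T=I+XYX^*\succ0$. In that case, define
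$$B_Y(R)=X^*T^{-1}X=R(I+YR)^{-1}.$$
Admissibility says that $I+YR$ has positive eigenvalues, so it does not depend on the factor $X$.

**Lemma 2.** *If $Y$ is admissible for $R$, then it is admissible for $R/S$, and $B_Y(R/S)=B_Y(R)/S$.*

*Proof.* Let the columns of $V$ be an orthonormal basis of $\{x_i:i\in S\}^\perp$. Then $V^*X$ is a factor of $R/S$, and $I+V^*XYX^*V=V^*TV\succ0$. Moreover,
$$B_Y(R/S)=(T^{-1/2}X)^*\bigl[T^{1/2}V(V^*TV)^{-1}V^*T^{1/2}\bigr](T^{-1/2}X).$$
The bracket is the orthogonal projector onto the range of $T^{1/2}V$, which is $\{T^{-1/2}x_i:i\in S\}^\perp$. Now apply (1). ∎

**Lemma 3** (Thinning). *For psd $K$, the set $J=\operatorname{Thin}(K)$ satisfies $|J|\le\operatorname{tr}K$ and $K/J\preceq I$. If $K=2G(G+\gamma I)^{-1}$ with $G$ psd and $\gamma>0$, then $|J|\le2d(G,\gamma)$ and $\|G/J\|\le\gamma$.*

*Proof.* We use induction on the dimension, the empty case being trivial. Write
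$$K=\begin{pmatrix}a&b^*\\b&K_1\end{pmatrix}.$$
Let $K'$ be the updated trailing block and $J'=\operatorname{Thin}(K')$.

If the first index is kept, then $K'=K_1-bb^*/a$ is psd and
$$\operatorname{tr}K'=\operatorname{tr}K-a-\|b\|^2/a\le\operatorname{tr}K-1.$$
Thus $|J|=1+|J'|\le\operatorname{tr}K$, and $K/J=0\oplus(K'/J')\preceq I$.

If it is discarded, then $a<1$ and $\|b\|^2\le a(1-a)$. Thus $K'=K_1+bb^*/(1-a)$ is psd, and $|J|\le\operatorname{tr}K'\le\operatorname{tr}K$. Furthermore,
$$(1\oplus K')-K=\begin{pmatrix}1-a&-b^*\\-b&bb^*/(1-a)\end{pmatrix}\succeq0.$$
Monotonicity gives $K/J\preceq1\oplus(K'/J')\preceq I$.

For the last claim, Lemma 2 with $Y=I/\gamma$ gives $K/J=2(G/J)(G/J+\gamma I)^{-1}$. This is at most $I$ exactly when $\|G/J\|\le\gamma$. ∎

**Lemma 4** (Sampling). *Let $G\in\mathbb R^{N\times N}$ be psd, with $\ell_i(G,\gamma)\le Lp_i$ for all $i$. Let $\tilde G=\operatorname{Sample}(G,p,m)$ with $m\ge18(L+1)\log(N/\delta)$. With probability at least $1-\delta$,*
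$$\|G/\{i_a:a\in J\}\|\le\tfrac32\|\tilde G/J\|+\tfrac12\gamma\quad\text{for all }J,\qquad d(\tilde G,\gamma)\le\frac3{2m}\sum_{a=1}^m\frac{\ell_{i_a}(G,\gamma)}{p_{i_a}}.$$

*Proof.* Let $x_i$ be the columns of $G^{1/2}$, and put $\Sigma=m^{-1}\sum_ax_{i_a}x_{i_a}^*/p_{i_a}$. The independent psd matrices
$$Z_a=(G+\gamma I)^{-1/2}\bigl(x_{i_a}x_{i_a}^*/p_{i_a}+\gamma I\bigr)(G+\gamma I)^{-1/2}$$
have mean $I$ and norm at most $L+1$. For such matrices, the matrix Chernoff inequality [20] states that
$$\mathbb P\Bigl\{\lambda_{\min}\Bigl(\sum_aZ_a\Bigr)\le(1-\epsilon)m\Bigr\}\le Ne^{-\epsilon^2m/(2L+2)}.$$
Taking $\epsilon=1/3$ gives $G+\gamma I\preceq\frac32(\Sigma+\gamma I)$ with probability at least $1-\delta$. The first claim follows by compressing this inequality with the projector $Q$ in (1). The second follows from
$$d(\tilde G,\gamma)=\operatorname{tr}\bigl[\Sigma(\Sigma+\gamma I)^{-1}\bigr]\le\tfrac32\operatorname{tr}\bigl[\Sigma(G+\gamma I)^{-1}\bigr].\qquad∎$$

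The last lemma controls the initial RPCholesky steps. The trace bounds of [3] could be used here at the cost of a logarithmic factor.

**Lemma 5** (Initial steps). *Let $k\ge1$ and $n\ge32k+8\log(1/\delta)$. The residual $R_n$ after $n$ steps of RPCholesky satisfies $\operatorname{tr}R_n\le4\tau_k$ with probability at least $1-\delta$.*

*Proof.* If $\tau_k=0$, the residual vanishes within $k$ steps. Otherwise, rescale $A$ so that $\tau_k=k$. For a residual $R$, define
$$\Psi(R)=\min_Y f(Y),\qquad f(Y)=\operatorname{tr}\bigl[(Y+2I)B_Y(R)\bigr],$$
where $Y$ ranges over admissible diagonal matrices with $-I\preceq Y\preceq I$. Clearly $\Psi\ge0$. The choice $Y=I$ gives $\Psi(A)\le3d(A,1)\le6k$.

To see that the minimum is attained, suppose $T=I+R^{1/2}YR^{1/2}$ has an eigenvalue $\epsilon\in(0,1)$ with unit eigenvector $v$. Then $v^*Rv\ge1-\epsilon$, so $f(Y)\ge\operatorname{tr}(T^{-1}R)\ge(1-\epsilon)/\epsilon$. Hence the sublevel sets of $f$ are compact.

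Fix a minimizer $Y$, and put $B=B_Y(R)$ and $J=\{i:Y_{ii}=-1\}$. If $R_{ii}>0$, then $B_{ii}>0$, and Lemma 2 gives
$$\Psi(R/\{i\})\le\Psi(R)-\frac{[B(Y+2I)B]_{ii}}{B_{ii}}.$$
Thus no pivot increases $\Psi$. If $i\notin J$, a small decrease of $Y_{ii}$ is feasible, so
$$0\ge\frac{\partial f}{\partial Y_{ii}}=B_{ii}-[B(Y+2I)B]_{ii}.$$
Every pivot outside $J$ therefore decreases $\Psi$ by at least $1$.

Let $E_J$ be the coordinate projector onto $J$. Admissibility and $Y\preceq I-2E_J$ imply $R^{1/2}E_JR^{1/2}\preceq\frac12(I+R)$. We also have $R^{1/2}E_JR^{1/2}\preceq R$. Take the trace in an eigenbasis of $R$, using the first bound on the leading $k$ vectors and the second on the rest. Since $\tau_k(R)\le\tau_k=k$,
$$\sum_{i\in J}R_{ii}\le\tfrac12\bigl(k+\operatorname{tr}R+\tau_k(R)\bigr)\le k+\tfrac12\operatorname{tr}R.$$

While $\operatorname{tr}R>4k$, the next pivot thus lies outside $J$ with probability at least $1/4$. The conditional expectation of $2^\Psi$ then contracts by a factor of $7/8$. The residual trace never increases, so
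$$\mathbb P\{\operatorname{tr}R_n>4k\}\le\mathbb E\bigl[2^{\Psi(R_n)}\mathbf 1\{\operatorname{tr}R_n>4k\}\bigr]\le2^{6k}(7/8)^n\le\delta.\qquad∎$$

### 5.3 Proof of Theorem 1

Write $D=D_1$. Definition 1 gives
$$\lambda_{k+1}\le\mu,\qquad k\le D,\qquad\tau_k\le D(\lambda_k+\mu).$$
By (5) and (3), it suffices to prove that $\lambda_{\max}(\Omega(A/S))\le1/3$ with probability at least $1-\delta$.

*Part (a).* Let $n_1=\lceil32k+8\log(2/\delta)\rceil$, which is at most $22D\log(12k/\delta)$. By Lemma 5, with probability at least $1-\delta/2$, all residuals from step $n_1$ onward satisfy $\operatorname{tr}R\le4D(\lambda_k+\mu)$. Condition on such an outcome of the first $n_1$ steps.

For a residual $R$, put
$$Z=R^{1/2}\Omega R^{1/2},\qquad F=(Z-I/6)_+,\qquad\phi(R)=\operatorname{tr}F,$$
where $(\cdot)_+$ is the positive part. The matrix $Z$ has rank at most $k$ and norm at most $1$, so $\phi(R)\le k$.

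Pivot $i$ produces $R'=R^{1/2}QR^{1/2}$, where $Q=I-ww^*$ and $w=R^{1/2}e_i/\sqrt{R_{ii}}$. The new matrix $Z$ has the same eigenvalues as $QZQ$, and $QZQ\preceq I/6+QFQ$. Hence
$$\phi(R')\le\operatorname{tr}(QFQ)=\phi(R)-w^*Fw.$$
Since $R\succeq(\lambda_k+\mu)Z$, we have $\mathbb E[ww^*\mid R]=R/\operatorname{tr}R\succeq Z/(4D)$. Also, $\operatorname{tr}(ZF)\ge\phi(R)/6$. Therefore
$$\mathbb E[\phi(R')\mid R]\le\Bigl(1-\frac1{24D}\Bigr)\phi(R).$$
At least $24D\log(12k/\delta)$ steps remain, so the final expectation of $\phi$ is at most $\delta/12$. By Markov's inequality, $\phi\le1/6$ except with probability $\delta/2$. This implies $\lambda_{\max}(Z)\le1/3$.

*Part (b).* Suppose the residual $R$ in step 1 is nonzero, and put $\gamma=\operatorname{tr}R/n$. Then $\ell_i(R,\gamma)\le R_{ii}/\gamma=np_i$ and $\operatorname{tr}(\tilde R/\gamma)=n$. Lemma 3 gives $|J|\le n$ and $\|\tilde R/J\|\le\gamma$. By Lemma 4, $\|A/S\|\le2\gamma$ except with probability $\delta/2$.

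Combine this with Lemma 5. For any fixed integer $q\ge1$ with $n\ge32q+8\log(2/\delta)$, Algorithm 2 satisfies
$$\operatorname{tr}(A/S)\le4\tau_q\quad\text{and}\quad\|A/S\|\le8\tau_q/n \tag{10}$$
with probability at least $1-\delta$. Taking $q=k$ and using $n\ge32D$, we conclude that
$$\lambda_{\max}\bigl(\Omega(A/S)\bigr)\le\frac{8\tau_k}{n(\lambda_k+\mu)}\le\frac14.\qquad∎$$

### 5.4 Proof of Theorem 2

If $\operatorname{rank}A\le6s$, step 1 returns an exact factorization. Otherwise, define $\gamma_*,\gamma_0>0$ by
$$d(C,\gamma_*)=s,\qquad d(A^2,\gamma_0)=6s.$$
We will show that $|S|\le6s$ and $\|C/S\|\le2\gamma_*$ outside five events, each of probability at most $\delta/5$.

This implies the condition number bound. Indeed, if $r\ge12D_\eta+6$, then $d(C,\gamma_\eta/2)\le2D_\eta\le s$. Hence $2\gamma_*\le\gamma_\eta$, and (9) applies.

*Scores for $A$.* Put $\nu=\gamma_*/\mu$. Since $d(A,\nu)\le s$, at most $2s$ eigenvalues exceed $\nu$, and the others sum to at most $2s\nu$. Thus $\tau_{2s}\le2s\nu$. Outside the first event, (10) with $q=2s$ gives $\operatorname{tr}R\le8s\nu$ and $\|R\|\le\nu$.

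Write $R=A^{1/2}QA^{1/2}$ as in (1), and put $Q'=I-Q$. Then
$$Q'AQ'+\nu I\preceq2A+2QAQ+\nu I\preceq3(A+\nu I).$$
Invert this inequality and evaluate it at $A^{1/2}e_i$. The left side is block diagonal with respect to $Q'$ and $Q$, so (1) gives
$$\ell_i(A,\nu)\le3\ell_i(A-R,\nu)+3R_{ii}/\nu\le q_i'.$$
Also, $\sum_iq_i'\le6n+24s$.

*Scores for $A^2$.* We use Cohen's embedding theorem [21, Thm. 4.2]. A sparse sign embedding with $O(h\log(h/\delta'))$ rows and $O(\log(h/\delta'))$ nonzeros per column preserves all squared norms on a fixed $h$-dimensional subspace to within a factor $1\pm\frac14$, with probability at least $1-\delta'$. In step 2, take $h=12s$ and $\delta'=\delta/(5N^2)$.

Group the ordered eigenvectors of $A$ into consecutive blocks $U_1,U_2,\dots$ of size $6s$, the last possibly smaller. Put $\Delta=\Phi^*\Phi-I$. By a union bound, outside the second event, $\|U_a^*\Delta U_b\|\le1/4$ for all $a,b$.

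Fix any $\gamma\ge\gamma_0$. Let $W=A(A^2+\gamma I)^{-1/2}$, and let $\sigma_a$ be its largest eigenvalue on block $a$. We have $\sigma_1\le1$, and $\sigma_{a+1}^2$ is at most the mean eigenvalue of $W^2$ on block $a$. Thus $\sum_a\sigma_a^2\le1+d(A^2,\gamma)/(6s)\le2$. By Cauchy–Schwarz,
$$|x^*W\Delta Wx|\le\tfrac14\Bigl(\sum_a\sigma_a\|U_a^*x\|\Bigr)^2\le\tfrac12\|x\|^2\qquad\text{for all }x.$$
Equivalently,
$$\tfrac12(A^2+\gamma I)\preceq H+\gamma I\preceq\tfrac32(A^2+\gamma I). \tag{11}$$

Moreover, $\operatorname{tr}[H(A^2+\gamma I)^{-1}]=\|\Phi W\|_F^2$ is within a factor $1\pm\frac14$ of $d(A^2,\gamma)$. Combining this with (11),
$$\tfrac12d(A^2,\gamma)\le d(H,\gamma)\le\tfrac52d(A^2,\gamma)\qquad(\gamma\ge\gamma_0).$$
In particular, $d(H,\gamma_0)\ge3s$, so $\hat\gamma$ exists and $\hat\gamma\ge\gamma_0$. It follows that $s\le d(A^2,\hat\gamma)\le6s$. Since $d(A^2,\gamma_*)\le s$, we get $\hat\gamma\le\gamma_*$.

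Next, apply the bound $\mathbb P\{|\chi_g^2/g-1|>1/2\}\le2e^{-g/32}$ to each of the $N$ columns in step 3. Outside the third event, (11) gives
$$\ell_i(A^2,\hat\gamma)\le q_i''\le9\,\ell_i(A^2,\hat\gamma).$$
Thus $q_i''\ge\ell_i(A^2,\gamma_*)$ and $\sum_iq_i''\le54s$.

*Sampling and thinning.* The function $x\mapsto x/(x+\gamma_*)$ is subadditive on $[0,\infty)$, and $A^2$ commutes with $\mu A$. Therefore
$$\ell_i(C,\gamma_*)\le\ell_i(A,\nu)+\ell_i(A^2,\gamma_*)\le q_i'+q_i''\le Lp_i.$$
Outside the fourth event, the conclusions of Lemma 4 hold for $C$ and $\gamma_*$.

The independent variables $\ell_{i_a}(C,\gamma_*)/p_{i_a}$ lie in $[0,L]$ and have mean $s$. By the scalar Chernoff bound, their average exceeds $2s$ with probability at most $e^{-ms/(3L)}\le\delta/5$. Outside this fifth event, $d(\tilde C,\gamma_*)\le3s$.

In the first branch of step 5, $|J|\le6s$ and $\tilde C/J=0$. In the second, $\tilde\gamma\le\gamma_*$, and Lemma 3 gives $|J|\le\lfloor6s+\frac12\rfloor=6s$ and $\|\tilde C/J\|\le\gamma_*$. In both cases, Lemma 4 gives $\|C/S\|\le2\gamma_*$.

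*Cost.* Computing $A\Phi^*$ and multiplying $\Gamma(H+\hat\gamma I)^{-1/2}$ by $A$ each take $O(N^2\log(N/\delta))$ operations. The inverse square root is applied through an SVD of $A\Phi^*$. That SVD, step 1, and the $O(m^2N+m^3)$ work in steps 4 and 5 cost $r^2N\operatorname{polylog}(N/\delta)$. Suitable values of $\hat\gamma$ and $\tilde\gamma$ lie within polynomial factors of computed eigenvalues, so bisection finds them within the same budget. ∎

### 5.5 Proof of Theorem 3

For part (a), apply Lemma 3 with $G=C$ and $\gamma=\gamma_\eta$, and use (9).

For part (b), zero eigenvalues can be placed in a separate diagonal block. They do not affect $D_\eta$, and they contribute only eigenvalues equal to $1$ to the preconditioned matrix. So assume all eigenvalues are positive.

Write $c_j=\lambda_j(\lambda_j+\mu)$ and $A=U\operatorname{diag}(\lambda)U^*$, with an orthogonal matrix $U$ to be chosen. By the equality case of (8), for nonempty $S$,
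$$\kappa(S)-1\ge\frac{\sum_jy_j^2/(\lambda_j+\mu)}{\mu\sum_jy_j^2/c_j}\qquad\text{whenever $y\ne0$ and $Uy$ vanishes on $S$.} \tag{12}$$

Let $s=\lfloor D_\eta/5\rfloor$. If $s<k$, take $U=I$. Any set of at most $s$ pivots misses an index $j\le k$, and $y=e_j$ gives $\kappa(S)-1\ge\lambda_j/\mu>\eta$.

Now suppose $s\ge k$. For $j>k$, put $b_j=c_j/\gamma_\eta$. These numbers are nonincreasing, lie in $(0,1]$, and sum to $D_\eta-k\ge4s$. In particular, there are at least $4s$ of them. Define
$$b_j'=\min\{b_j,b_{k+2s}\},\qquad b=\sum_{j>k}b_j'\ge2s.$$
Let $u$ be the unit vector with $u_j=\sqrt{b_j'/b}$ for $j>k$ and $u_j=0$ for $j\le k$. Choose the reflection
$$U=I-(e_k-u)(e_k-u)^*.$$
It sends $e_k$ to $u$ and fixes every vector orthogonal to both.

Consider any $S$ with $1\le|S|\le s$. Let $S'=\{j\in S:j>k\}$, and choose a set $J\subseteq\{k+1,\dots,k+2s\}\setminus S$ of size $s$. The entries of $u$ on $J$ are maximal, so
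$$\sigma=\frac{\sum_{j\in S'}u_j^2}{\sum_{j\in J}u_j^2}\le1.$$
Set $v_j=-u_j$ on $S'$, $v_j=\sigma u_j$ on $J$, and $v_j=0$ elsewhere. Then $v$ is orthogonal to both $u$ and $e_k$. For $y=e_k+v$, the vector $Uy=u+v$ therefore vanishes on $S$.

The vector $v$ has at most $2s$ nonzero entries, each with $v_j^2/b_j\le1/b$. Hence $\sum_jv_j^2/c_j\le1/\gamma_\eta$. Since also $c_k>\gamma_\eta$, inequality (12) gives
$$\kappa(S)-1>\frac{1/(\lambda_k+\mu)}{2\mu/\gamma_\eta}=\frac\eta2.\qquad∎$$

## 6 Conclusions

Up to constant factors in the rank and in $\kappa-1$, the quantity $D_\eta$ is the worst-case number of columns needed to precondition a matrix with a given spectrum. For bounded condition numbers, RPCholesky attains it up to a logarithm, and one thinned block removes the logarithm. For smaller rank budgets, it is attained by choosing pivots for $A^2+\mu A$.

The constants have not been optimized, and the algorithms have not been tested numerically. The stability of Algorithm 1 in floating-point arithmetic needs study, because its denominators can be small. It also remains open whether the logarithmic factors in the cost of Algorithm 3 can be removed.
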